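# Minimax PCA in Space Forms: Hyperbolic Subspaces Can Be Recovered at Any Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) has closed-form analogues in spherical and hyperbolic spaces, but the accuracy attainable in these spaces has been unknown. We determine it up to absolute constants. Let $N$ arbitrary points on an unknown $K$-dimensional geodesic subspace of a $D$-dimensional space form be displaced in random directions by unknown distances at most $r$. For $K\le\min\{N,D/2\}$, the minimax squared error, capped at one, has order $\mathrm{tn}^2(r)(K/N+K/D)$ for the points and $\mathrm{tn}^2(r)(K/N+K/\sqrt{ND})$ for the subspace. Here $\mathrm{tn}(r)$ is $\tan r$ on the sphere (for $\tan^2r\le D/2$), $r$ in Euclidean space, and $\tanh r$ in hyperbolic space. Since $\tanh$ is bounded, no amount of isotropic noise prevents recovery in hyperbolic space. Yet we prove that every method minimizing a sum of increasing distortions of the projection distances fails under large noise. We give two estimators that succeed: a reweighted eigendecomposition for the points and a sampling rule for the subspace. Neither needs the noise levels, an eigengap, or a bound on the spread of the data.

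**Index Terms.** Principal component analysis, space forms, hyperbolic space, denoising, minimax rates.

## I. Introduction

Points that lie on a low-dimensional affine subspace can be cleaned of noise by PCA: fit a subspace, then project onto it. In Euclidean space the limits of this procedure are well understood [2], [3]. The worst-case squared error is proportional to the noise variance, so sufficiently strong noise defeats every method.

Directional and hierarchical data are better described in spherical and hyperbolic spaces, and PCA has been carried to these spaces in several ways [4]–[7]. Tabaghi, Khanzadeh, Wang, and Mirarab [1] showed that if the cost is the squared sine, or hyperbolic sine, of the projection distance, then the best subspace solves an eigenequation. They call this space form PCA (SFPCA) and test, in simulations, how well it recovers a planted subspace as the noise grows. Their experiments raise a basic question. How accurately can any method recover the subspace and the points on it, and how does the answer depend on curvature?

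Existing theory does not settle this. Limit theorems for manifold PCA concern a fixed distribution in a fixed dimension [8]. For geodesic factor models [9], Chen *et al.* [10] prove Hellinger rates with the base point, loadings, and noise scale confined to bounded sets. The closest precursors of our result concern a single location. Negative curvature speeds up the convergence of the empirical mean [11], [12], and measures on the ideal boundary of hyperbolic space have a conformal barycenter [13].

We answer the question in all three geometries (Section II). The noise radius enters only through $\tan r$, $r$, or $\tanh r$. Thus *hyperbolic PCA under arbitrarily large noise is, up to a constant, no harder than under noise of radius one*. SFPCA recovers the subspace at the optimal rate in every regime except large hyperbolic noise, where no choice of distortion function works (Section III). We then construct optimal estimators for the points (Section IV) and for the subspace (Section V), and give the tools for the matching lower bounds (Section VI). The Appendix contains all proofs.

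### A. Preliminaries and Notations

After rescaling, the curvature is $C\in\{1,0,-1\}$. Accordingly, let $(\mathrm{sn}\,t,\mathrm{cs}\,t)$ be $(\sin t,\cos t)$, $(t,1)$, or $(\sinh t,\cosh t)$, and let $\mathrm{tn}=\mathrm{sn}/\mathrm{cs}$. The space form of dimension $D\ge2$ is
$$\mathbb M^D=\Big\{x\in\mathbb R^{D+1}:x_0^2+C\sum_{i\ge1}x_i^2=1\Big\},\qquad x_0>0\text{ if }C\le0 .$$
Its metric is the restriction of $[v,w]=Cv_0w_0+\sum_{i\ge1}v_iw_i$ to tangent vectors. We write $|\cdot|$ for the resulting norm and $d$ for the distance.

A *$K$-subspace* is a nonempty set $S=\mathbb M^D\cap V_S$, where $V_S$ is a linear space of dimension $K+1$. These are the Riemannian affine subspaces of [1]. We abbreviate $k=K+1$ and $m=D-K$. The normal space $S^\perp$ is the same at all points of $S$, and $\mathbb R^{D+1}=V_S\oplus S^\perp$. Write $v=P_Sv+Q_Sv$ for this splitting, and put $|v|_S=|Q_Sv|$. If $\mathcal P_S(x)$ is a nearest point of $S$ to $x$, then [1]
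$$|x|_S=\mathrm{sn}\,d(x,S),\qquad P_Sx=\mathrm{cs}\,d(x,S)\,\mathcal P_S(x).\tag{1}$$
If $S\subseteq S'$, then $Q_{S'}v$ is the orthogonal projection of $Q_Sv$ onto $S'^\perp\subseteq S^\perp$.

For $v=ay+v'$ with $v'\in T_y\mathbb M^D$, let $\|v\|_y^2=a^2+|v'|^2$. When $C=0$ we use this norm only for vectors with $v_0=0$. It is then the Euclidean norm for $C\ge0$, while $\|v\|_y^2=[v,v]+2[v,y]^2$ for $C=-1$.

**Claim 1.** *Let $p,y,y'\in\mathbb M^D$ and $v\in\mathbb R^{D+1}$, with $v_0=0$ if $C=0$.*

*(i) Let $\kappa=1$ if $C\ge0$, and $\kappa=(1+2|p|_S^2)^{1/2}$ if $C=-1$. Then $\|\nu\|_p\le\kappa|\nu|$ for $\nu\in S^\perp$, and $|v|_S\le\kappa\|v\|_p$.*

*(ii) Suppose $y+v=ay'$ with $a\ge0$. If $C=0$ or $\|v\|_y\le1/4$, then $a\ge1/2$ and $d(y,y')\le2\|v\|_y$. In all cases, $\min\{d(y,y'),\mathrm{tn}\,r\}\le13\|v\|_y$ for every $r$.*

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $\mathbb E$ for expectation and $\mathbb E_N$ for the average over $n=1,\dots,N$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,c_0,c_1,c_*$ are positive absolute constants.

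## II. Denoising with PCA — Revisited

**Definition 1.** The *signals* $y_1,\dots,y_N\in\mathbb M^D$ and *radii* $r_1,\dots,r_N>0$ are fixed and unknown, with $r_n<\pi/2$ if $C=1$. We observe $x_n=\exp_{y_n}(r_nu_n)$, where the $u_n$ are independent uniform unit vectors in $T_{y_n}\mathbb M^D$.

By conditioning on the radii, our upper bounds also cover random isotropic noise. In hyperbolic space this includes Gaussian, Brownian, and heavy-tailed noise. Since $\exp_y(ru)=\mathrm{cs}(r)y+\mathrm{sn}(r)u$,
$$x_n=\mathrm{sn}(r_n)\,\tilde x_n,\qquad \tilde x_n=y_n/\tau_n+u_n,\qquad \tau_n=\mathrm{tn}\,r_n.\tag{2}$$
So the *ray* through $x_n$ has noise-to-signal ratio $\tau_n$, which is below one in hyperbolic space.

To describe the noise relative to a $K$-subspace $S$, let $\delta=d(y,S)$ and $\bar y=\mathcal P_S(y)$. For a suitable orthonormal basis $\nu_1,\dots,\nu_m$ of $S^\perp$,
$$y=\mathrm{cs}(\delta)\bar y+\mathrm{sn}(\delta)\nu_1,\qquad u=\omega_1\big(\mathrm{cs}(\delta)\nu_1-C\,\mathrm{sn}(\delta)\bar y\big)+\sum_{i=2}^m\omega_i\nu_i+\omega^\parallel.\tag{3}$$
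Here $\omega^\parallel\in T_{\bar y}S$, and $\omega=(\omega_1,\dots,\omega_m,\omega^\parallel)$ is a uniform unit vector in $\mathbb R^D$.

If $y\in S$, then $\mathrm{tn}\,d(y,\mathcal P_S(x))=\tau|\omega^\parallel|$, whose mean square is $\tau^2K/D$. Projection onto a *known* hyperbolic subspace therefore works at any noise level. The difficulty is to find the subspace. The unknown factors $\mathrm{sn}\,r_n$ may differ by arbitrarily many orders of magnitude, and the signals may be too far apart for any one tangent space to approximate them.

**Definition 2.** The minimax risks are
$$R_{\rm pt}=\inf_{\hat y}\sup\ \mathbb E\,\mathbb E_N\big[\min\{1,d(y_n,\hat y_n)\}^2\big],\qquad R_{\rm sub}=\inf_{\hat S}\sup\ \mathbb E\,\mathbb E_N\big[\min\{1,d(y_n,\hat S)\}^2\big].$$
The infima are over possibly randomized estimators, with $\hat S$ a $K$-subspace. The suprema are over all signals lying on a common $K$-subspace and all radii $r_n\le r$.

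Some cap is needed for unbounded noise, because a signal outside the span of the others cannot be denoised. Our main result is the following.

**Theorem 1.** *Let $1\le K\le\min\{N,D/2\}$ and $r>0$. If $C=1$, assume $r<\pi/2$ and $\tan^2r\le D/2$. If $C=-1$, allow $r=\infty$, meaning that the radii are unrestricted. Then*
$$R_{\rm pt}\asymp\min\Big\{1,\ \mathrm{tn}^2(r)\Big(\frac KN+\frac KD\Big)\Big\},\qquad R_{\rm sub}\asymp\min\Big\{1,\ \mathrm{tn}^2(r)\Big(\frac KN+\frac K{\sqrt{ND}}\Big)\Big\}.$$

**Corollary 1.** *In hyperbolic space with unrestricted noise, $R_{\rm pt}\asymp K/N+K/D$ and $R_{\rm sub}\asymp K/N+K/\sqrt{ND}$.*

For example, a geodesic in the hyperbolic plane is recovered with risk of order $N^{-1/2}$, however far the observations have been moved. Once $N$ and $D$ are both large compared with $K$, most signals are also recovered individually.

## III. Cost-Based PCA

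### A. Review of existing work

The framework of [1] chooses an increasing distortion function $f$ and takes
$$\hat S\in\operatorname*{arg\,min}_{\dim S=K}\ \mathbb E_N\big[f(d(x_n,S))\big].\tag{4}$$
Geodesic PCA [5] uses $f(t)=t^2$, and SFPCA uses $f=\mathrm{sn}^2$. A linear or bounded $f$ gives a robust variant. Tangent-space PCA [4] and horospherical PCA [7] are not of this form, and we make no claim about them.

### B. The reach of cost minimization

**Theorem 2.** *Let the signals lie on a $K$-subspace and let $r_n\le r$. Suppose that $C=0$, or that $C=1$ with $r<\pi/2$ and $\tan^2r\le D/2$, or that $C=-1$ with $r\le1$. Then SFPCA satisfies*
$$\mathbb E\,\mathbb E_N\big[\mathrm{sn}^2d(y_n,\hat S)\big]\lesssim \mathrm{tn}^2(r)\Big(\frac kN+\frac k{\sqrt{ND}}\Big).$$

In the remaining regime, changing $f$ does not help, even if $f$ is tuned to the noise level.

**Theorem 3.** *Let $C=-1$ and $1\le K<\min\{N,D\}$. Let $x_n=\exp_{y_n}(\sigma g_n)$, where the $g_n$ are independent standard Gaussian tangent vectors. For each $\sigma$, let $\hat S_\sigma$ solve (4) for some strictly increasing $f_\sigma:[0,\infty)\to\mathbb R$. Almost surely, every limit point of $\hat S_\sigma$ as $\sigma\to\infty$ is spanned by $K+1$ of the ideal points $\xi_n=y_n+g_n/|g_n|$. In particular, if $K=1$ and all signals equal $y$, then*
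$$\liminf_{\sigma\to\infty}\ \mathbb E\min\{1,d(y,\hat S_\sigma)\}^2\ \ge\ 0.3\,\big(1-N^2e^{-D/8}\big).$$

A cost minimizer thus interpolates a few observations instead of averaging. For $K=1$ and $N=D\to\infty$, its worst-case risk stays bounded away from zero, while the minimax risk has order $1/D$.

## IV. Recovering the Points

### A. Review of existing work

Jaffe *et al.* [14] denoise manifold-valued data by empirical Bayes methods. By (2), our problem is closer to Euclidean PCA with a different noise level for each observation. Weighted PCA [15] chooses its weights from the noise variances, and HeteroPCA and its refinement [16], [17] assume an incoherent signal matrix. We have neither resource.

We borrow instead a scaling from psychometrics. Guttman [18] regresses each variable on all the others, and Harris [19] rescales each variable by the resulting residual. We apply this scaling to observations in a space form and prove that it is optimal without conditions on the signals.

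### B. A reweighted SFPCA

**Definition 3.** Split the observations into blocks of $\lceil D/25\rceil$ points, the last possibly smaller. In each block:

1. Compute $\rho_n=|x_n|_{S_{-n}}$, where $S_{-n}$ is the subspace spanned by the other points of the block.
2. Let $\hat S$ minimize $\sum_n|x_n|_S^2/\rho_n^2+10\dim S$ over subspaces of all dimensions.
3. Return $\hat y_n=\mathcal P_{\hat S}(x_n)$.

A block with one point, or with linearly dependent points, is returned unchanged.

For $C=\pm1$, the weights $\rho_n^{-2}$ are the diagonal entries of the inverse of the Gram matrix $([x_i,x_j])$. Step 2 is the eigenequation of [1] for the matrix $\sum_nx_nx_n^\top/\rho_n^2$. It keeps the base point and the directions with eigenvalue above $10$. In the hyperbolic case, the required diagonalization exists because this matrix is positive definite on the span of the block [20]. Each block thus costs one inversion and one eigendecomposition, and $K$ is not an input.

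Rescaling $x_n$ does not change $x_n/\rho_n$, so the factors $\mathrm{sn}\,r_n$ disappear. The key estimate is deterministic.

**Proposition 1.** *Let $x_1,\dots,x_B$ be a block with $B\ge2$, and let $S$ be a $K$-subspace. Suppose that, for some positive multiples $\tilde x_n$ of $x_n$, all $B$ singular values of the matrix with columns $Q_S\tilde x_n$ lie in $[1/2,3/2]$. Then $\dim\hat S\le K$ and*
$$\sum_{n\le B}\min\Big\{1,\frac{d(\hat y_n,\mathcal P_S(x_n))}{\mathrm{tn}\,d(x_n,S)}\Big\}^2\lesssim K+1 .$$

**Theorem 4.** *In every space form, for all signals and all radii, the estimator of Definition 3 satisfies*
$$\mathbb E\,\mathbb E_N\Big[\min\Big\{1,\frac{d(y_n,\hat y_n)}{\tau_n}\Big\}^2\Big]\lesssim\inf_S\Big\{\mathbb E_N\Big[\min\Big\{1,\frac{d(y_n,S)}{\tau_n}\Big\}^2\Big]+(\dim S+1)\Big(\frac1N+\frac1D\Big)\Big\},$$
*where the infimum is over subspaces of all dimensions.*

**Remark 1.** The signals need not lie on a subspace. Moving a fraction $\varepsilon$ of them anywhere adds only $O(\varepsilon)$ to the bound. Each error is measured against that point's own noise level, so noisy observations do not spoil precise ones.

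## V. Recovering the Subspace

When $N\gg D$, the subspace can be estimated more accurately than the points. This requires pooling all the observations.

### A. Review of existing work

For $C=0$ and $K=0$, the problem is mean estimation with unknown unequal variances [21], [22]. Our estimator is a Gibbs posterior. We control its dependence on the data by the change-of-measure method of [23], [24]. The additional ingredients are a scale-free cost and a contraction of the space of subspaces, in the spirit of Bishop–Gromov volume comparison. The contraction replaces covering-number bounds, which would depend on the spread of the signals.

### B. Sampling from the logarithmic cost

In this section $C\le0$ and $1\le K\le D/2$. If $m\ge3$, let $\bar\tau_n=\tau_n$. In the three remaining cases, $(D,K)=(2,1),(3,1),(4,2)$, assume $C=-1$ and let $\bar\tau_n=1$.

Taking the logarithm of the SFPCA distortion turns $\mathrm{sn}\,r_n$ into an additive constant. The resulting cost is $-\infty$ on every subspace through an observation, so minimizing it is useless. We sample from it instead. Let $dS$ be the isometry-invariant measure on $K$-subspaces, which is unique up to scale [25].

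**Definition 4.** Let $\alpha=c_*D/(1+\sqrt{N/D})$, where $c_*$ is a small absolute constant. If $\alpha N>12D$, draw $\hat S$ from the probability measure proportional to
$$\prod_{n\le N}\big(\mathrm{sn}\,d(x_n,S)\big)^{-\alpha}\,dS.$$
Otherwise return any $K$-subspace.

For one observation, with its index suppressed, define
$$\ell(S)=\log|\tilde x|_S,\qquad\Psi(S)=\mathbb E\,\ell(S),\qquad\eta=\ell-\Psi,\qquad\theta(S)=\frac{|y|_S^2}{\bar\tau^2+|y|_S^2}.$$
The next two propositions bound the fluctuation and the drift of this cost, uniformly in the noise radius.

**Proposition 2.** *$\Psi(S)$ is finite. For $|s|\le cD$,*
$$\log\mathbb E\,e^{s\eta(S)}\le s^2v(S),\qquad v(S)=c_1\big(\theta(S)/D+k/D^2\big).$$

**Proposition 3.** *The quantity $\Psi(S)-\frac1{24}\log(\bar\tau^2+|y|_S^2)$ depends on $S$ only through $|y|_S$, and is nondecreasing in it.*

We also need to move subspaces toward the true one without losing much volume.

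**Proposition 4.** *For each $K$-subspace $S_0$ there is a map $\mathcal T$ on $K$-subspaces, defined almost everywhere, such that $|y|_{\mathcal TS}^2\le\frac12|y|_S^2$ for all $y\in S_0$, and*
$$\int F(\mathcal TS)\,dS\le6^{mk}\int F(S)\,dS\qquad\text{for all measurable }F\ge0.$$

**Theorem 5.** *For all signals on a $K$-subspace and all radii, the estimator of Definition 4 is almost surely well defined, and*
$$\mathbb E\,\mathbb E_N\Big[\min\Big\{1,\frac{d(y_n,\hat S)}{\bar\tau_n}\Big\}^2\Big]\lesssim\frac KN+\frac K{\sqrt{ND}}.$$

**Remark 2.** We do not know whether this distribution can be sampled in time polynomial in $N$ and $D$. Computational efficiency is claimed only for SFPCA and for Definition 3. No constants have been optimized.

## VI. Lower Bounds

Parametrize points by $y(a)\propto(1,a)$, with $a\in\mathbb R^D$ and $|a|\le1/2$. Subspaces are affine in this chart. We first construct bounded noise that is as uninformative as Gaussian noise of variance $\mathrm{tn}^2(r)/D$ per coordinate.

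**Proposition 5.** *Let $r$ be finite and as in Theorem 1, and let $\sigma^2=\mathrm{tn}^2(r)/D$. There is an isotropic noise law of radius below $r$ whose density $\varphi(x|a)$ is twice continuously differentiable in $a$ and satisfies, for all unit $v,w\in\mathbb R^D$,*
$$\int\frac{(\partial_v\varphi)^2}{\varphi}\,dx\lesssim\sigma^{-2},\qquad\int\frac{(\partial_v\partial_w\varphi)^2}{\varphi}\,dx\lesssim\sigma^{-4}.$$

The second tool adapts the van Trees inequality [26] to estimators that return a subspace.

**Proposition 6.** *Let $1\le L\le J$ and $\varepsilon>0$. There is a prior on $J\times L$ matrices, supported on $\|A\|\le5\sqrt J\varepsilon$, with the following property. Let $w\in\mathbb R^L$ be a unit vector. Suppose the data have a density that is continuously differentiable in $A$, with Fisher information $\lesssim\varepsilon^{-2}$ in every direction $vw^\top$ with $|v|=1$. Then every data-dependent affine subspace $\Lambda\subseteq\mathbb R^J$ of dimension at most $J/2$ satisfies*
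$$\mathbb E\min\{\mathrm{dist}(Aw,\Lambda)^2,J\varepsilon^2\}\gtrsim J\varepsilon^2.$$

## Appendix

We use four standard facts. In them, $\omega,\omega^{(1)},\omega^{(2)},\dots$ are independent uniform unit vectors in $\mathbb R^D$.

- **(F1)** Let $\zeta=\omega_1^2+\dots+\omega_j^2$. Both $\Pr(\zeta\le\beta j/D)$ for $\beta<1$ and $\Pr(\zeta\ge\beta j/D)$ for $\beta>1$ are at most $(\beta e^{1-\beta})^{j/2}$ [27]. Also $\Pr(\omega_1\ge t)\le e^{-Dt^2/2}$ for $t\ge0$ [28].
- **(F2)** A standard Gaussian $m\times B$ matrix with $B\le m$ has expected norm at most $\sqrt m+\sqrt B$. Its singular values are within $\sqrt B+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [29].
- **(F3)** If $z_n=M_n\omega^{(n)}\in\mathbb R^{D+1}$ with $\|M_n\|\le1$, then $\mathbb E\|\sum_{n\le N}(z_nz_n^\top-\mathbb Ez_nz_n^\top)\|\lesssim1+\sqrt{N/D}$. This is Bernstein's inequality on a $1/4$-net, as in [30, §4.6].
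- **(F4)** $\mathbb E_{\mathbb Q}h\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^h$ for $\mathbb Q$-integrable $h$ [23].

### 1) Claim 1

(i) For $C\ge0$, the map $Q_S$ is an orthogonal projection on the vectors in question. For $C=-1$, the first bound follows from $|[\nu,p]|=|[\nu,Q_Sp]|\le|\nu||p|_S$. The second follows from $|v|_S=\max_{\nu\in S^\perp,|\nu|=1}[v,\nu]$ and $|[v,\nu]|\le\|v\|_p\|\nu\|_p$.

(ii) The case $C=0$ is immediate. Otherwise write $v=sy+v'$ with $v'$ tangent at $y$. If $\|v\|_y\le1/4$, then
$$a^2=(1+s)^2+C|v'|^2\ge\tfrac12,\qquad\mathrm{sn}\,d(y,y')=|v'|/a,\qquad\mathrm{tn}\,d(y,y')=|v'|/(1+s).$$
Now use $d\le\sinh d$ or $d\le\tan d$. If $\|v\|_y>1/4$, use $\tanh r\le1$ or $d\le\pi$. ∎

### 2) Proposition 1

The estimator is unchanged if we compute it, including $\rho_n$, from the vectors $\tilde x_n$. Let $X$, $E$, $\hat E$ have columns $\tilde x_n$, $e_n=Q_S\tilde x_n$, $\hat e_n=Q_{\hat S}\tilde x_n$, and let $W=\mathrm{diag}(1/\rho_n)$. Write $P_S\tilde x_n=a_n\bar x_n$ with $\bar x_n=\mathcal P_S(x_n)$. By (1), $t_n:=\mathrm{tn}\,d(x_n,S)=|e_n|/a_n$. In particular, $a_n\ge|e_n|\ge1/2$ if $C=-1$.

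*No weight is too large.* Enlarging $S_{-n}$ to contain $S$ shows that $\rho_n$ is at least the distance from $e_n$ to the span of the other $e_j$. Hence $\rho_n\ge1/2$ and $\|EW\|\le3$.

*The fitted subspace.* Adding a unit normal $\nu$ to $V_{\hat S}$ lowers the weighted cost by $\sum_n[\hat e_n,\nu]^2/\rho_n^2$. Optimality therefore gives $\|\hat EW\|^2\le10$.

If $\dim\hat S>K$, then $V_{\hat S}\cap S^\perp$ contains a unit vector $\nu$. Intersecting $\hat S$ with $\{x:[Q_Sx,\nu]=0\}$ lowers its dimension by one and raises the weighted cost by $\sum_n[e_n,\nu]^2/\rho_n^2\le9$. This contradicts optimality, so $\dim\hat S\le K$. The remaining assertion is trivial if $B\le2k+2$, so assume otherwise.

*Reference points.* For $i\ne j$, let $p_{ij}\in\mathbb M^D$ be the positive multiple of $\tilde x_i+\tilde x_j$. If $C=-1$, then
$$-[\tilde x_i+\tilde x_j,\tilde x_i+\tilde x_j]\ge-2[\tilde x_i,\tilde x_j]\ge2\big(|e_i||e_j|-[e_i,e_j]\big)\ge\tfrac1{36}.$$
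The last step uses $|e_i|^2|e_j|^2-[e_i,e_j]^2\ge1/16$ and $|e_i||e_j|+[e_i,e_j]\le9/2$. Thus, for $C=-1$ and every subspace $S'$,
$$|p_{ij}|_{S'}\le6\big(|\tilde x_i|_{S'}+|\tilde x_j|_{S'}\big).\tag{5}$$
In particular, $|p_{ij}|_S\le18$.

*Most weights are not too small.* Let $\Pi$ be the orthogonal projector of $\mathbb R^B$ onto the row space of $P_SX$. Call $n$ *good* if $\Pi_{nn}\le1/2$. Since $\mathrm{tr}\,\Pi\le k$, at most $2k$ indices are not good.

For good $n$, let $w$ be the $n$th column of $I-\Pi$ divided by $1-\Pi_{nn}$. Then $w_n=1$, $|w|^2\le2$, and $Xw=Ew$. Take distinct $i,j\ne n$, so that $p_{ij}\in S_{-n}$. Claim 1(i) gives
$$\rho_n=|Xw|_{S_{-n}}\le\|Ew\|_{p_{ij}}\lesssim1 .$$
Consequently $|\hat e_n|\le\sqrt{10}\rho_n\lesssim1$ for good $n$.

*The error.* Fix $p=p_{ij}$ with $i,j$ good. By (5), Claim 1(i) applies at $p$ to both $S$ and $\hat S$ with $\kappa\lesssim1$. The matrix
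$$(E-\hat E)W=(P_{\hat S}-P_S)XW$$
thus has operator norm $\lesssim1$ with respect to $\|\cdot\|_p$, and it has rank at most $2k$. With $h_n=e_n-\hat e_n$, this yields
$$\sum_{n\text{ good}}\|h_n\|_p^2\lesssim k.\tag{6}$$

Next, $\|h_n\|_{\bar x_n}\lesssim\|h_n\|_p$ for good $n$. For $C\ge0$ the norms agree. For $C=-1$, note that $a_n\bar x_n+h_n=P_{\hat S}\tilde x_n$, so $a_n|\bar x_n|_{\hat S}=|h_n|_{\hat S}\lesssim\|h_n\|_p$. Hence
$$|[h_n,\bar x_n]|=|[\hat e_n,\bar x_n]|\le|\hat e_n||\bar x_n|_{\hat S}\lesssim\|h_n\|_p.$$
Together with $[h_n,h_n]\le\|h_n\|_p^2$, this proves the comparison.

Terms with $a_n=0$ have $t_n=\infty$ and vanish. For the other good $n$, Claim 1(ii) applied to $\bar x_n+h_n/a_n$ gives
$$\min\{d(\hat y_n,\bar x_n),t_n\}\lesssim\|h_n\|_p/a_n\le2t_n\|h_n\|_p .$$
Now use (6), and bound each of the at most $2k$ remaining terms by one. ∎

### 3) Proposition 2

Let $\delta=d(y,S)$ and $b=\mathrm{sn}(\delta)/\tau$. Then $1\le\mathrm{cs}^2\delta\le1+b^2$, and (3) gives
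$$|\tilde x|_S^2=(b+\omega_1\,\mathrm{cs}\,\delta)^2+R^2,\qquad R^2=\sum_{i=2}^m\omega_i^2.\tag{7}$$
Suppose first that $m\ge2$. Put
$$Y=\frac{|\tilde x|_S^2}{1+b^2},\qquad Y_0=1-\frac{K/D}{1+b^2}\in[\tfrac12,1],\qquad v_0=\frac{b^2}{(1+b^2)D}+\frac k{D^2}.$$
Substituting $R^2=1-\omega_1^2-|\omega^\parallel|^2$ shows that $Y\le4$ and
$$|Y-Y_0|\le\frac{3b|\omega_1|}{\sqrt{1+b^2}}+\Big||\omega^\parallel|^2-\frac KD\Big|.\tag{8}$$

We also have $Y\ge R^4/32$. Indeed, if $b^2R^2\le2$, then $Y\ge R^2/(1+b^2)\ge R^4/3$. If $b^2R^2>2$, then $b>1$ and
$$b+\omega_1\,\mathrm{cs}\,\delta\ge b(1-|\omega_1|)-\frac1{2b}\ge\frac{bR^2}4,$$
because $1-|\omega_1|\ge R^2/2$.

Let $\xi=\log(Y/Y_0)$. We claim that, for all $t>0$,
$$\Pr(|\xi|\ge t)\lesssim\exp\big(-c\min\{t^2/v_0,Dt\}\big).$$
For $t\le20$, the event implies $|Y-Y_0|\ge t/50$, so the claim follows from (8) and (F1). For $t>20$, it implies $R^4\le32e^{-t}$. Since $m-1\ge D/4$, (F1) gives $\Pr(R^2\le\varepsilon)\le(11\varepsilon)^{D/8}$, so the probability is at most $e^{-Dt/32}$.

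This tail bound gives $\|\xi-\mathbb E\xi\|_{L^q}\lesssim\sqrt{qv_0}+q/D$ for all $q\ge1$. As $D^{-2}\le v_0$, expanding the exponential gives $\log\mathbb Ee^{s(\xi-\mathbb E\xi)}\lesssim s^2v_0$ for $|s|\le cD$. Finally, $\eta=(\xi-\mathbb E\xi)/2$ and $v_0\lesssim\theta/D+k/D^2$. The latter is an equality if $m\ge3$, and holds for $m=2$ because then $D\le4$.

If $m=1$, then $D=2$ and
$$\ell=\log\cosh\delta+\log|\beta+\cos\vartheta|,\qquad\beta=\tanh(\delta)/\tau,\tag{9}$$
with $\vartheta$ a uniform angle. The ratio $|\beta+\cos\vartheta|/(1+\beta)$ is at most one. It is below $\varepsilon$ with probability $\lesssim\sqrt\varepsilon$, uniformly in $\beta\ge0$. So $\eta$ has uniformly exponential tails, which suffices. ∎

### 4) Proposition 3

By (7), $\Psi$ depends only on $\delta=d(y,S)$. If $m=1$, use (9). The classical integral $\mathbb E\log|\beta+\cos\vartheta|$ equals $-\log2$ for $\beta\le1$ and increases for $\beta\ge1$. So $\Psi-\log\cosh\delta$ is nondecreasing, which suffices.

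Let $m\ge2$ and $h(x)=|x|_S^2$. On functions of the distance to $S$, the Laplacian is $\Delta F=(wF')'/w$, where $w=\mathrm{sn}^{m-1}\mathrm{cs}^K$. Hence $|\nabla h|^2=4h(1+|C|h)$ and $\Delta h=2m+2|C|(D+1)h$. For $0<\varepsilon<1$, the smooth function $f_\varepsilon=\frac12\log(h+\varepsilon)$ therefore satisfies
$$\Delta f_\varepsilon\ge\frac{m-2+|C|(D-1)h}{h+\varepsilon}.\tag{10}$$
Let $F_\varepsilon(\delta)=\mathbb Ef_\varepsilon(\exp_y(ru))$. It decreases to $\Psi+\log\mathrm{sn}\,r$ as $\varepsilon\downarrow0$. In a space form, averaging over spheres of radius $r$ commutes with $\Delta$ [31, Ch. II]. Thus
$$F_\varepsilon'(\delta)=\frac1{w(\delta)}\int_0^\delta w\;\mathbb E[\Delta f_\varepsilon(x)],\qquad\text{and}\qquad\frac1{w(\delta)}\int_0^\delta w\ge\frac{\mathrm{tn}\,\delta}D.\tag{11}$$
The inequality follows from $(w\,\mathrm{tn})'=w\,(m+|C|(K-1)\mathrm{tn}^2)\le Dw$.

If $m=2$, then $C=-1$, and the right side of (10) increases to $D-1$ almost surely as $\varepsilon\downarrow0$. Integrating (11) and passing to the limit shows that $\Psi-\frac{D-1}D\log\cosh\delta$ is nondecreasing. This suffices.

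If $m\ge3$, let $b=\mathrm{sn}(\delta)/\tau$ and $H=2\,\mathrm{sn}^2(r)(1+b^2)$. By (7), $\mathbb Eh(x)\le H$ whenever $d(y,S)\le\delta$. The function $h\mapsto(1+|C|h)/(h+\varepsilon)$ is convex and decreasing, and $1+|C|H\ge\mathrm{cs}^2r\,\mathrm{cs}^2\delta$. Jensen's inequality, (10), and (11) give
$$F_\varepsilon'(\delta)\ge\frac{m-2}D\cdot\frac{\mathrm{cs}^2r\;\mathrm{sn}\,\delta\;\mathrm{cs}\,\delta}{H+\varepsilon}.$$
As $\varepsilon\downarrow0$, the right side increases to $\frac{m-2}{4D}\frac d{d\delta}\log(1+b^2)$. Integrate in $\delta$ and use $m-2\ge m/3\ge D/6$. ∎

### 5) Proposition 4

*A chart.* Choose coordinates in which $V_{S_0}=\mathbb R^k\times\{0\}$, and let $J=\mathrm{diag}(C,1,\dots,1)$ have size $k$. In an orthonormal basis of $S^\perp$, the map $Q_S$ has a matrix $(A\ A')$ with $A\in\mathbb R^{m\times k}$ and $A'\in\mathbb R^{m\times m}$. The matrices that arise are exactly those with
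$$AJA^\top+A'A'^\top=I,$$
and $S$ determines its matrix up to a left orthogonal factor.

Isometries act linearly on $(A\ A')$, preserving both Lebesgue measure and the left side of this equation. So $dS$ is obtained by disintegrating Lebesgue measure on this level set. For the polar decomposition $A'=\Sigma^{1/2}O$, we have $dA'\propto(\det\Sigma)^{-1/2}d\Sigma\,dO$ [32, Thm. 2.1.14]. Use the orthogonal factor to make $A'$ positive definite. Almost every $S$ then corresponds to a unique $A$ with $M:=AJA^\top\prec I$, and
$$dS\propto\Omega(A)\,dA,\qquad\Omega(A)=\det(I-M)^{-1/2},\qquad|y|_S=|Ay|\quad(y\in S_0).$$

*The map.* Define $\psi$ on $(-\infty,1)$ by
$$\psi(0)=0,\qquad\psi'(\lambda)=\tfrac14\max\{1,(2-2\lambda)^{-1/2}\}.$$
It is convex, equals $\lambda/4$ for $\lambda\le1/2$, and tends to $3/8$ at $1$. Hence $\phi(\lambda)=\sqrt{\psi(\lambda)/\lambda}$ is continuously differentiable, with $1/4\le\phi^2\le3/8$.

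Let $\mathcal TA=\phi(M)A$. Then $|(\mathcal TA)y|^2\le\frac38|Ay|^2$. Also $(\mathcal TA)J(\mathcal TA)^\top=\psi(M)$, so $\mathcal T$ maps the chart injectively into itself.

*The Jacobian.* By rotation we may assume $M=\mathrm{diag}(\lambda_i)$. Let $\phi_i=\phi(\lambda_i)$. Let $\phi_{ij}$ and $\psi_{ij}$ be the divided differences of $\phi$ and $\psi$ at $(\lambda_i,\lambda_j)$, read as derivatives when $\lambda_i=\lambda_j$. The derivative of $M\mapsto\phi(M)$ multiplies the $(i,j)$ entry by $\phi_{ij}$ [33, Thm. V.3.3]. Hence $d\mathcal T=\phi(M)(I+\mathcal U\mathcal L)$, where
$$\mathcal LH=HJA^\top+AJH^\top,\qquad\mathcal UZ=\phi(M)^{-1}(\phi_{ij}Z_{ij})_{ij}\,A .$$
On symmetric matrices, $I+\mathcal L\mathcal U$ multiplies the $(i,j)$ entry by
$$1+\phi_{ij}\Big(\frac{\lambda_j}{\phi_i}+\frac{\lambda_i}{\phi_j}\Big)=\frac{\psi_{ij}}{\phi_i\phi_j}.$$
Since $\det(I+\mathcal U\mathcal L)=\det(I+\mathcal L\mathcal U)$,
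$$\det(d\mathcal T)\,\frac{\Omega(\mathcal TA)}{\Omega(A)}=\prod_i\phi_i^k\ \prod_{i<j}\frac{\psi_{ij}}{\phi_i\phi_j}\ \prod_i\frac{\psi'(\lambda_i)}{\phi_i^2}\sqrt{\frac{1-\lambda_i}{1-\psi(\lambda_i)}}.$$
The first product is at least $2^{-mk}$. In the other two, factors involving no positive eigenvalue are at least one. As $\mathrm{rank}\,M\le k$, at most $mk$ factors remain. Each is at least $1/3$, because $\psi'\ge1/4$ and $\psi'(\lambda)\sqrt{1-\lambda}\ge1/(4\sqrt2)$. The whole expression is thus at least $6^{-mk}$, and a change of variables finishes the proof. ∎

### 6) Proposition 5

Let $\gamma(t)=\int_0^t\mathrm{sn}$, let $z=\gamma(r)-\gamma(d(x,y))$, and take $\varphi\propto\max\{z,0\}^4$. Write $x=\exp_y(tu)$. As a function of $y$, the quantity $z$ is smooth, with gradient $\mathrm{sn}(t)u$ and Hessian $-\mathrm{cs}(t)I$. Moreover,
$$\mathrm{cs}\,t=\mathrm{cs}\,r+Cz,\qquad\mathrm{sn}^2t=\mathrm{sn}^2r-2z\,\mathrm{cs}\,r-Cz^2.$$

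Under $\varphi$, the variable $z$ is independent of $u$. Its density on $[0,\gamma(r)]$ is proportional to $z^4g(z)$, where $g=\mathrm{sn}^{D-2}t$ is nonincreasing in $z$. Let $z_0=\mathrm{tn}(r)\,\mathrm{sn}(r)/(4D)$. For $z\le z_0$ we have $\mathrm{sn}^2t\ge(1-1/D)\,\mathrm{sn}^2r$. Hence $z_0<\gamma(r)$ and $g(z_0)\ge g(0)/2$. It follows that
$$\int g\le3\int_{z\ge z_0/2}g\le3(2/z_0)^4\int z^4g,$$
that is, $\mathbb Ez^{-4}\lesssim z_0^{-4}$.

For unit tangent vectors $v,w$,
$$\frac{\nabla_v\varphi}\varphi=\frac{4\,\mathrm{sn}(t)[u,v]}z,\qquad\frac{\nabla^2_{v,w}\varphi}\varphi=\frac{12\,\mathrm{sn}^2(t)[u,v][u,w]}{z^2}-4\Big(\frac{\mathrm{cs}\,r}z+C\Big)[v,w].$$
We have $\mathbb E[u,v]^4\le3/D^2$, $\mathrm{sn}^2(r)/(Dz_0^2)=16\sigma^{-2}$, $\mathrm{cs}(r)/z_0=4\sigma^{-2}$, and $|C|\sigma\le1$. These prove both bounds for covariant derivatives.

In the chart, the metric is within an absolute factor of the Euclidean one. The Christoffel map is $-C(\langle a,v\rangle w+\langle a,w\rangle v)/(1+C|a|^2)$, of norm $\lesssim|C|$. So the bounds also hold for ordinary derivatives. ∎

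### 7) Proposition 6

Let the prior be proportional to the density of independent $\mathcal N(0,\varepsilon^2)$ entries multiplied by $\chi(\|A\|)^2$. Here $\chi$ equals one up to $4\sqrt J\varepsilon$ and decreases linearly to zero at $\varrho=5\sqrt J\varepsilon$. By (F2) and Markov's inequality, the normalizing constant is at least $1/2$. Since $\|A\|$ is 1-Lipschitz, the prior has Fisher information $\lesssim\varepsilon^{-2}$ in each unit direction.

If $\mathrm{dist}(0,\Lambda)>2\varrho$, replace $\Lambda$ by $\{0\}$, which only reduces the distance. Now $\mathrm{dist}(Aw,\Lambda)\le3\varrho$, so the cap changes the loss by at most an absolute factor.

Let $h=Q(Aw-a_0)$, where $a_0\in\Lambda$ and $Q$ projects onto the normal space of $\Lambda$. Let $\partial_i$ differentiate along $\mathbf e_iw^\top$, where $\mathbf e_i$ is the $i$th coordinate vector. Then $\sum_i\partial_ih_i=\mathrm{tr}\,Q\ge J/2$. If $q$ is the joint density of $A$ and the data, integration by parts in $A$ and Cauchy–Schwarz give
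$$(J/2)^2\le\mathbb E|h|^2\cdot\sum_i\mathbb E(\partial_i\log q)^2\lesssim\mathbb E|h|^2\cdot J\varepsilon^{-2}.\qquad∎$$

### 8) Theorem 1

*Upper bounds.* These use Theorems 2, 4, and 5, which are proved independently below. Let $\tau=\mathrm{tn}\,r$. The bound on $R_{\rm sub}$ follows from Theorem 5 if $C=-1$ and $r>1$, and from Theorem 2 otherwise.

For $R_{\rm pt}$, use Theorem 4. If $\tau\ge1/2$, then $\min\{1,d\}\le2\tau\min\{1,d/\tau_n\}$. If $\tau<1/2$, then $r\asymp\tau$, and we replace $\hat y_n$ by $x_n$ whenever $d(\hat y_n,x_n)>2r$. An error $d$ then becomes at most $\min\{d,3r\}\lesssim\tau\min\{1,d/\tau_n\}$.

*Lower bounds.* The case $r=\infty$ follows from $r=1$. Otherwise use the noise of Proposition 5, and bound the worst case from below by an average over random signals and radii. For each term $T$ of the claimed rates, put $T'=10^{-4}\min\{1,T\}$. It suffices to exhibit risk $\gtrsim T'$.

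All signals will be $y(a_n)$ with $|a_n|\le5\sqrt{T'}\le1/20$. Represent an estimated point or subspace by its affine image $\Lambda$ in the chart $\{x_0>0\}$, or by $\{0\}$ if that image is empty. If its distance $d$ from $y(a_n)$ is at most $1/8$, then $\mathrm{dist}(a_n,\Lambda)\le2d$. So always $\min\{1,d\}\gtrsim\min\{1,\mathrm{dist}(a_n,\Lambda)\}$.

(a) *The term $T=\tau^2K/D$, for points.* Draw the $a_n\in\mathbb R^K\subseteq\mathbb R^D$ independently from the prior of Proposition 6, with $J=K$, $L=1$, and $\varepsilon^2=T'/K\le\sigma^2$. The information about $a_n$ is $\lesssim\sigma^{-2}\le\varepsilon^{-2}$. Project the estimate onto $\mathbb R^K$ and apply the proposition.

(b) *The term $T=\tau^2K/N$, for both risks.* Draw $A$ with $J=D$, $L=K$, and $\varepsilon^2=T'/D\le\sigma^2K/N$. Let each $a_n$ be a column of $A$, using each column at most $2N/K$ times. The information about a column is $\lesssim N/(K\sigma^2)\le\varepsilon^{-2}$, so Proposition 6 applies to every $a_n$.

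(c) *The term $T=\tau^2K/\sqrt{ND}$, for subspaces.* By (b) we may assume $N\ge D$. Draw $A$ with $J=D$, $L=K$, and $\varepsilon^2=T'/(KD)\le\sigma^2/\sqrt{ND}$. Let $a_n=As_n$, with the $s_n$ independent and uniform on $[-1,1]^K$.

Fix $n$, reveal $s_n$ to the estimator, and put $w=s_n/|s_n|$. In a direction $vw^\top$, the observation $x_n$ carries information $\lesssim K/\sigma^2\le\varepsilon^{-2}$. Every other observation has density $\mathbb E_s\varphi(x|As)$. Integrating by parts in each coordinate of $s$ shows that its derivative in this direction is
$$\mathbb E_s\big[\langle w,s\rangle\,\partial_v\varphi(x|As)\big]=\mathbb E_s\big[\partial_{Aw(s)}\partial_v\varphi(x|As)\big],\qquad w(s)_j=\tfrac12w_j(1-s_j^2).$$
By Cauchy–Schwarz and Proposition 5, its information is $\lesssim\|A\|^2\sigma^{-4}$. The total over these observations is $\lesssim ND\varepsilon^2\sigma^{-4}\le\varepsilon^{-2}$.

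Proposition 6, applied to $\Lambda/|s_n|$, gives conditional risk $\gtrsim|s_n|^2D\varepsilon^2$. Its mean is $T'/3$. ∎

### 9) Theorem 2

Let $S$ be the true subspace, let $y_n'=\mathrm{cs}(r_n)y_n$, and let $L=\sum_n|y_n'|_{\hat S}^2$. We write $x_n=a_ny_n'+z_n$ as follows.

If $C\ge0$, take $a_n=1$, $z_n=\mathrm{sn}(r_n)u_n$, and any $p\in S$.

If $C=-1$, let $p\in S$ be proportional to $\sum_ny_n$. Parallel transport from $p$ gives
$$u_n=\omega^{(n)}+\beta_n(p+y_n),\qquad\beta_n=\frac{[y_n,\omega^{(n)}]}{1-[p,y_n]},$$
where $\omega^{(n)}$ is a uniform unit vector at $p$. Here $\beta_n$ is a linear function of $\omega^{(n)}$ of norm at most one. Take $a_n=1+\tau_n\beta_n$ and $z_n=\sinh(r_n)(\omega^{(n)}+\beta_np)$. Since $-[\sum y_n,\sum y_n]\ge N^2$ and $r\le1$,
$$|p|_{\hat S}\le\mathbb E_N|y_n|_{\hat S}\lesssim1+\mathbb E_N|x_n|_{\hat S}\lesssim1,$$
where the last step compares the costs of $\hat S$ and $S$.

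In all cases, measure vectors by $\|\cdot\|_p$. By Claim 1(i), $Q_{\hat S}$ has norm $\lesssim1$. On the space containing the $z_n$, the quadratic form $q=|\cdot|_{\hat S}^2-|\cdot|_S^2$ has norm $\lesssim1$ and rank at most $2k$.

With $\hat S$ held fixed in the expectation, (3) gives $\mathbb Eq(x_n)=(1-C\tau_n^2/D)|y_n'|_{\hat S}^2$. Put $\zeta_n=a_nz_n-\mathbb Ea_nz_n$ and $Z=\sum_n(z_nz_n^\top-\mathbb Ez_nz_n^\top)$. Then optimality gives
$$0\ge\sum_nq(x_n)=\sum_n\Big(a_n^2-\mathbb Ea_n^2+1-\frac{C\tau_n^2}D\Big)|y_n'|_{\hat S}^2+2\sum_n[Q_{\hat S}y_n',Q_{\hat S}\zeta_n]+\mathrm{tr}(qZ).$$
The coefficient in parentheses is at least $1/2$ if $C\ge0$. It is at least $a_n^2\ge(1-\tanh1)^2$ if $C=-1$.

Let $\Pi$ project onto the row space of the matrix with columns $y_n'$, and let $\zeta$ have columns $\zeta_n$. We obtain $L\lesssim\sqrt L\,\|\zeta\Pi\|_F+k\|Z\|$, hence $L\lesssim\|\zeta\Pi\|_F^2+k\|Z\|$.

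The $\zeta_n$ are independent and centered, and $\mathrm{tr}\,\Pi\le k$. Thus $\mathbb E\|\zeta\Pi\|_F^2\lesssim k\,\mathrm{sn}^2r$. By (F3), $\mathbb E\|Z\|\lesssim\mathrm{sn}^2(r)(1+\sqrt{N/D})$. Finally use $\mathrm{cs}\,r_n\gtrsim\mathrm{cs}\,r$. ∎

### 10) Theorem 3

Almost surely, the $|g_n|$ are positive and distinct, and any $K+2$ or fewer of the $\xi_n$ are linearly independent. The radii $r_n=\sigma|g_n|$ and the gaps between them then tend to infinity, and $x_n/\cosh r_n\to\xi_n$.

Suppose $\hat S_\sigma\to S_*$ along a sequence. Let $I=\{n:\xi_n\in V_{S_*}\}$, so that $|I|\le K+1$. Assume $|I|\le K$. Let $n^*$ have the largest radius outside $I$, and choose $I'\supseteq I\cup\{n^*\}$ of size $K+1$. The subspace $S'_\sigma$ spanned by $\{x_n:n\in I'\}$ converges to the one spanned by $\{\xi_n:n\in I'\}$.

For $n\notin I$ we have $|\xi_n|_{S_*}>0$. So there is a constant $M$ such that eventually
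$$d(x_n,\hat S_\sigma)\ge r_n-M\quad(n\notin I),\qquad d(x_n,S'_\sigma)\le r_n+M\quad(\text{all }n).$$
The total cost of $\hat S_\sigma$ therefore exceeds that of $S'_\sigma$ by at least
$$f_\sigma(r_{n^*}-M)-f_\sigma(0)-\sum_{n\notin I'}\big(f_\sigma(r_n+M)-f_\sigma(r_n-M)\big).$$
For large $\sigma$, the intervals $[r_n-M,r_n+M]$ with $n\notin I'$ are disjoint and lie inside $(0,r_{n^*}-M)$. Since $f_\sigma$ is strictly increasing, the displayed quantity is positive. This contradiction shows that $|I|=K+1$.

Now let $K=1$ and $y_n=y$. By (F1), with probability at least $1-N^2e^{-D/8}$, all angles between the $g_n$ are at most $2\pi/3$. A geodesic whose ideal ends subtend an angle $\vartheta$ at $y$ is at distance $d$ with $\sinh d=\cot(\vartheta/2)$. Here this gives $\sinh d\ge1/\sqrt3$, so $d^2>0.3$. Along a sequence with no limit point, $d(y,\hat S_\sigma)\to\infty$. Fatou's lemma completes the proof. ∎

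### 11) Theorem 4

Fix a comparison subspace $S_0$ and one block. Let $b_n=|y_n|_{S_0}/\tau_n$ and
$$\Gamma=\dim S_0+1+\sum_{n\text{ in the block}}\min\{1,b_n^2\}.$$
There are at most $1+25N/D$ blocks, and $\min\{1,b_n\}\lesssim\min\{1,d(y_n,S_0)/\tau_n\}$. It therefore suffices to show that the expected total loss of the block is $\lesssim\Gamma$. A block has at most $D$ points, so we may assume $\Gamma\le c_0D$ for a small $c_0$. In particular, $D$ is large. We may also assume that the block has at least two points.

Enlarge $S_0$ by adding every $y_n$ with $b_n>1$. Form the matrix whose columns are the normal components of the vectors $y_n/\tau_n$. Enlarge again by adding its left singular vectors with singular value above $0.01$. The resulting deterministic subspace $S$ and the matrix $F=(Q_Sy_n/\tau_n)_n$ satisfy
$$\dim S+1\le10^4\Gamma,\qquad\|F\|\le0.01,\qquad\|F\|_F^2\le\Gamma.$$
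Let $\delta_n=d(y_n,S)$. Then $|\mathrm{cs}\,\delta_n-1|\le1$ and $|C|\,\mathrm{sn}\,\delta_n\le1$. By (3),
$$Q_S\tilde x_n=\sum_i\omega_i^{(n)}\nu_i^{(n)}+(\mathrm{cs}\,\delta_n-1)\,\omega_1^{(n)}\nu_1^{(n)}+Q_Sy_n/\tau_n .$$
Represent each $\omega^{(n)}$ as a normalized standard Gaussian vector. By (F2) and chi-square concentration, the following hold with probability at least $1-e^{-cD}$. The matrix of first terms has singular values in $[0.77,1.23]$. The matrix of second terms has Frobenius norm at most $0.22$.

Proposition 1 applies on this event. Its complement contributes at most $De^{-cD}\lesssim1$ to the expected loss.

Let $\epsilon_n=\|P_S\tilde x_n-y_n/\tau_n\|_{y_n}$. By (3), with the index suppressed,
$$P_S\tilde x-y/\tau=-\mathrm{sn}(\delta)\nu_1/\tau-C\,\mathrm{sn}(\delta)\,\omega_1\bar y+\omega^\parallel.$$
Hence $\epsilon\lesssim|y|_S/\tau+|\omega_1|+|\omega^\parallel|$, and $\mathbb E\sum_n\epsilon_n^2\lesssim\Gamma$.

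If $C\ne0$ and $\tau_n\epsilon_n>1/4$, the loss of point $n$ is $\lesssim\epsilon_n^2$. This uses $\tau_n\le1$ in hyperbolic space and $d\le\pi$ on the sphere.

Otherwise, apply Claim 1(ii) to $\tau_nP_S\tilde x_n$. It gives $d(y_n,\mathcal P_S(x_n))\le2\tau_n\epsilon_n$. As $|\tilde x_n|_S\le3/2$, it also gives $\mathrm{tn}\,d(x_n,S)\le3\tau_n$. Therefore
$$\min\Big\{1,\frac{d(y_n,\hat y_n)}{\tau_n}\Big\}\le2\epsilon_n+3\min\Big\{1,\frac{d(\hat y_n,\mathcal P_S(x_n))}{\mathrm{tn}\,d(x_n,S)}\Big\}.$$
Square, sum over the block, and apply Proposition 1. ∎

### 12) Theorem 5

If $\alpha N\le12D$, the right side of the theorem is $\gtrsim1$ and there is nothing to prove. Assume $\alpha N>12D$. Take $c_*$ small enough that Proposition 2 holds for $|s|\le4\alpha$. By (2), the law of $\hat S$ is proportional to $e^{-\alpha\sum_n\ell_n(S)}dS$.

*Normalization.* By Propositions 2 and 3, the expected normalizing constant is at most a finite multiple of
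$$\int\prod_n\big(\bar\tau_n^2+|y_n|_S^2\big)^{-\alpha/24}dS.$$
Under $dS$, the distance $t$ from a fixed point to $S$ has density proportional to $\mathrm{sn}^{m-1}t\,\mathrm{cs}^Kt$ [25, Ch. 17]. The integral converges because $\alpha N/12>D$. So the estimator is almost surely well defined. The same argument applies with one $\ell_n$ replaced by $\Psi_n$.

*Leaving one observation out.* Let $\mathcal T$ be the contraction of Proposition 4 toward the true subspace. We show that, for each $n$,
$$\mathbb E\big[\eta_n(\mathcal T\hat S)-\eta_n(\hat S)\big]\le9\alpha\,\mathbb Ev_n(\hat S).\tag{12}$$
Condition on the other observations. Let $\mu$ be the probability measure proportional to $\exp(-\alpha\Psi_n-\alpha\sum_{j\ne n}\ell_j)\,dS$. Let $\mathbb P$ be the product of the law of $u_n$ with $\mu$, and let $\mathbb Q$ be the joint law of $(u_n,\hat S)$. By Jensen's inequality,
$$\frac{d\mathbb Q}{d\mathbb P}=\frac{e^{-\alpha\eta_n}}{\int e^{-\alpha\eta_n}d\mu}\le e^{\alpha(\bar\eta-\eta_n)},\qquad\bar\eta=\int\eta_n\,d\mu .$$
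Here $\bar\eta$ depends only on $u_n$ and has mean zero.

As $v_n$ is bounded, Proposition 2 shows that this density is bounded in $L^2(\mathbb P)$, uniformly in the conditioning. Thus $\eta_n(\hat S)$ and $\eta_n(\mathcal T\hat S)$ are integrable, and $I=\mathrm{KL}(\mathbb Q\|\mathbb P)$ is finite. Taking logarithms gives
$$I\le-\alpha\,\mathbb E_{\mathbb Q}\eta_n.$$

Apply (F4) to $-2\alpha\eta_n-4\alpha^2v_n$, whose exponential has $\mathbb P$-mean at most one. This gives $-2\alpha\mathbb E_{\mathbb Q}\eta_n\le I+4\alpha^2\mathbb E_{\mathbb Q}v_n$, so
$$I\le-\alpha\,\mathbb E_{\mathbb Q}\eta_n\le4\alpha^2\,\mathbb E_{\mathbb Q}v_n.$$
Now apply (F4) to $\alpha\,\eta_n\circ\mathcal T-\alpha^2v_n$. Since $v_n\circ\mathcal T\le v_n$, we get
$$\alpha\,\mathbb E_{\mathbb Q}[\eta_n\circ\mathcal T]\le I+\alpha^2\mathbb E_{\mathbb Q}v_n\le5\alpha^2\mathbb E_{\mathbb Q}v_n.$$
Adding the last two bounds proves (12).

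*Comparison with the contracted subspace.* Proposition 4 gives
$$\mathbb E\exp\Big(\alpha\sum_n\big(\ell_n(\hat S)-\ell_n(\mathcal T\hat S)\big)\Big)\le6^{mk}.$$
Proposition 3 gives
$$\Psi_n(S)-\Psi_n(\mathcal TS)\ge-\tfrac1{24}\log\big(1-\tfrac12\theta_n(S)\big)\ge\tfrac1{48}\theta_n(S).$$
Put $\Theta=\sum_n\mathbb E\theta_n(\hat S)$. Jensen's inequality and (12) yield
$$\frac\Theta{48}\le\frac{mk\log6}\alpha+9c_1\alpha\Big(\frac\Theta D+\frac{Nk}{D^2}\Big).$$
For small $c_*$, the term containing $\Theta$ on the right is absorbed by the left side. The choice of $\alpha$ then gives $\Theta\lesssim k(1+\sqrt{N/D})$. Finally, $d\le\mathrm{sn}\,d$ for $C\le0$, so $\min\{1,d(y_n,\hat S)/\bar\tau_n\}^2\le2\theta_n(\hat S)$. ∎
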